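\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\IT}{\mathcal{I}_T}
\newcommand{\eps}{\varepsilon}

\title{Testability does not control the family-wise error rate,\\ and how to repair it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Significant pattern mining corrects for multiple testing by counting only the \emph{testable} patterns, following Tarone (1990). This correction is widely taken to keep the family-wise error rate below $\alpha$ under any dependence between patterns. We show that it does not. Even with exact $p$-values and large balanced strata, it can report a pattern that is independent of the label with probability arbitrarily close to one. We then locate the failure. If $\delta$ is Tarone's threshold, discarding the discoveries that rest on fewer than order $\log(1/\delta)$ discordant case--control pairs brings the error rate down to $(1+\eps)\alpha$. The threshold itself is unchanged, and the guarantee holds for every sample size, number of strata, search space and distribution. The order $\log(1/\delta)$ is optimal. The repair also works, with a larger constant, when patterns with the same support are counted once, as in closed itemset mining.
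\end{abstract}

\section{Introduction}

\emph{Significant pattern mining} looks for combinations of features that are associated with a class label, such as sets of mutations that separate patients from controls. Its output comes with a promise: the probability of reporting any unassociated pattern, called the \emph{family-wise error rate} (FWER), is at most $\alpha$.

A Bonferroni correction over all candidate patterns keeps this promise at a great cost in power. Tarone~\cite{tarone} proposed to count only the \emph{testable} hypotheses, whose margins allow a significant $p$-value at all. Terada et al.~\cite{lamp} turned this idea into the itemset miner LAMP, and it has been extended to subgraphs~\cite{subgraph}. Llinares-L\'opez et al.~\cite{fastcmh} extended it to stratified data with the algorithm \texttt{FastCMH}; see also~\cite{facs}.

These algorithms compute Tarone's threshold and inherit their guarantee from his argument. Permutation methods are known to need an assumption on the joint distribution of the features~\cite{wy,calian}. Corrections of Tarone's kind are commonly held to need none; see, for instance, \cite[Sections 2.1.2 and 3]{ristl}. However, the number of testable patterns is computed from the same data as the $p$-values, and the usual argument ignores the dependence between them.

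{\it The aim of this article is to determine which discoveries of a testability-based search can be trusted when nothing is assumed about the joint distribution of the items.}

After fixing the model (Section~\ref{sec:background}), we show that the FWER of Tarone's correction can approach one, and that in the worst case it is within a factor $e$ of making no correction (Section~\ref{sec:failure}). Our main theorem shows that the excess errors are confined to patterns that distinguish only logarithmically many case--control pairs (Section~\ref{sec:repair}). All other patterns can be tested exactly at Tarone's threshold. Section~\ref{sec:examples} gives numerical examples, and the Appendix contains the longer proofs.

\section{Significant pattern mining and testability}\label{sec:background}

\subsection{Testing a pattern in stratified data}

A \emph{pattern} $S$ is a nonempty subset of a set of $m$ items. The \emph{search space} $\mathcal M$ is a family of patterns fixed in advance. We observe $n$ \emph{transactions}, each a set of items, in $K$ strata. Stratum $k$ has $n_{1k}\ge1$ cases and $n_{0k}\ge1$ controls. Put $n_k=n_{1k}+n_{0k}$ and $\gamma_k=n_{1k}/n_k$.

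The transactions are independent, and the law of each depends only on its stratum and label. These laws are otherwise arbitrary. We treat labels and strata as fixed, so our upper bounds also apply to i.i.d.\ labelled data by conditioning. A pattern $S$ is \emph{null} if, in each stratum $k$, cases and controls contain it with the same probability $\theta_k(S)$. The FWER is the probability of reporting a null pattern.

The \emph{support} $G(S)\in\{0,1\}^n$ indicates which transactions contain $S$. In stratum $k$, let $a_k$ cases and $b_k$ controls contain $S$, and let $x_k=a_k+b_k$. The Cochran--Mantel--Haenszel (CMH) test~\cite{mh}, in the form used in~\cite{fastcmh}, is based on
\[
U_S=\sum_k(a_k-\gamma_kx_k),\qquad
T_S=\frac{U_S^2}{\sum_k\gamma_k(1-\gamma_k)x_k(1-x_k/n_k)},
\]
with $0/0=0$. The \emph{exact} $p$-value $p_S$ is the probability that a uniform permutation of the labels within strata gives a value of $|U_S|$ at least as large as the observed one. For null $S$ it satisfies $\P(p_S\le\delta)\le\delta$. The \emph{$\chi^2$ test} instead refers $T_S$ to the $\chi^2_1$ distribution.

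\subsection{Tarone's correction}

For either test, let $\Psi_S$ be the smallest $p$-value compatible with the margins $x_1,\dots,x_K$. The patterns testable at level $\delta$ form the set $\IT(\delta)=\{S\in\mathcal M:\Psi_S\le\delta\}$. There are two ways of counting them:
\begin{itemize}
\item the \emph{full count} $N(\delta)=|\IT(\delta)|$, as in \texttt{FastCMH};
\item the \emph{closed count} $N(\delta)=|\{G(S):S\in\IT(\delta)\}|$, as in closed itemset mining.
\end{itemize}
The closed count can be exponentially smaller. Call $\delta\in(0,1]$ \emph{admissible} if $\delta N(\delta)\le\alpha$, and let $\delta^*$ be the supremum of the admissible levels. Tarone's procedure, in the form of~\cite{hk}, reports a pattern if its $p$-value is at most some admissible level.

The usual justification conditions on the margins of all patterns, which fixes $\delta^*$, and applies a union bound. With exact $p$-values this is correct when whole transactions are independent of the labels within each stratum. In general, a null $p$-value is only known to be valid given its \emph{own} margins, and the margins of other patterns can reveal the labels.

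Data-dependent filters and Bonferroni factors are known to require care in other settings~\cite{bourgon,ellis}, but we know of no earlier counterexample to Tarone's procedure. Other routes to FWER control in pattern mining correct for the entire search space or hold out data~\cite{webb}, or replace $p$-values by resampling bounds on a maximal deviation~\cite{fsr}. They do not justify Tarone's threshold.

\section{Failure and repair of the correction}

\subsection{The correction can fail}\label{sec:failure}

The mechanism is already visible with a single case.

\begin{proposition}\label{prop:small}
Take one stratum with one case and $n-1$ controls, where $n\ge\max(3,1/\alpha)$. Let $\mathcal M$ consist of the $m$ single items, and put $\theta=1/\max(m,n)$. There is a distribution under which every pattern in $\mathcal M$ is null and Tarone's procedure with the exact test has
\[
\mathrm{FWER}\ \ge\ m\theta(1-\theta)^{n-1}\ \ge\ e^{-1}\min(1,m/n).
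\]
\end{proposition}
\begin{proof}
With probability $m\theta$ the case contains one uniformly chosen item, and otherwise it is empty. Each control contains all items with probability $\theta$, and otherwise it is empty. Every item then has probability $\theta$ in both classes. With probability $m\theta(1-\theta)^{n-1}$, the case is the only nonempty transaction. Its item has $p$-value $1/n\le\alpha$, and all other items have $\Psi_S=1$. Hence $\alpha$ is admissible and the item is reported.
\end{proof}

Testing each pattern at level $\alpha$ with no correction has FWER at most $\min(1,m\alpha)$. For $\alpha=1/n$, Tarone's procedure is therefore better by at most a factor $e$. Moreover, $n$ can be arbitrarily large while only one pattern is testable. So no positive threshold depending only on $\alpha$ and the number of testable patterns can be valid.

The failure does not need small samples or unbalanced classes.

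\begin{theorem}\label{thm:failure}
Fix $\alpha,\zeta\in(0,1)$, $K\ge1$, either test and either count. There are $m$ and $n_{\min}$ such that the following holds for any $K$ strata with $n_{1k}=n_{0k}\ge n_{\min}$. Under some distribution on $m$ items, every single item is null, yet for every search space containing the single items, Tarone's procedure reports one of them with probability at least $1-\zeta$.
\end{theorem}

This covers itemset mining. After complementing all items, it also covers the interval search of~\cite{fastcmh}, since both tests are invariant under complementing a support.

\subsection{The algorithm: filtering by discordance}\label{sec:repair}

{\bf Discordance:} A \emph{pairing} consists of $\min(n_{1k},n_{0k})$ disjoint case--control pairs in each stratum $k$. A pair is \emph{discordant} for $S$ if exactly one of its members contains $S$. The \emph{discordance} of $S$ is the number of discordant pairs, averaged over all pairings:
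\[
d_S=\sum_k\frac{a_k(n_{0k}-b_k)+b_k(n_{1k}-a_k)}{\max(n_{1k},n_{0k})}.
\]
For a rare pattern in balanced strata, it is about the number of transactions containing the pattern. Given $\alpha\in(0,1)$ and $\eps\in(0,1]$, we write, with natural logarithms,
\[
A=\frac{24}{\eps^2\alpha},\qquad L(\delta)=\log\frac{A}{\delta}.
\]

\begin{algorithm}[ht]
\caption{Tarone's procedure with a discordance filter}\label{alg:filter}
\begin{algorithmic}[1]
\State {\bf Input:} stratified data, $\alpha$, $\eps$ and a constant $C$
\State Compute $\delta^*$, using either test to define testability
\For{each pattern $S$ with $d_S\ge C\,L(\delta^*)$}
\State Report $S$ if its exact $p$-value satisfies $p_S\le\delta^*$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every stratification, search space and distribution of the transactions, Algorithm~\ref{alg:filter} has $\mathrm{FWER}\le(1+\eps)\alpha$ in each of the following cases:
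\begin{enumerate}
\item[(a)] $\delta^*$ is computed from the full count and $C=8$;
\item[(b)] $\delta^*$ is computed from the closed count and $C=c_0\,\eps^{-4}\log^2A$, where $c_0$ is an absolute constant.
\end{enumerate}
Conversely, with $C=1.4$ and either count, the FWER of Algorithm~\ref{alg:filter} can be arbitrarily close to one.
\end{theorem}

Neither constant depends on $n$, $K$, the class proportions or the size of the search space. The proof gives $c_0=2\cdot10^8$, which we have not tried to optimise.

{\bf Cost:} Each $d_S$ takes $O(K)$ time, and an exact $p$-value is a convolution of $K$ hypergeometric laws. By Lemma~\ref{lem:basic} in the Appendix, $\Psi_S\le2e^{-d_S/2}$. So for $C\ge8$ every pattern passing the filter is testable at level $\delta^*/2$, and existing pruning rules apply unchanged. Replacing $\delta^*$ by a smaller value, such as the last grid point visited by \texttt{FastCMH}, only removes discoveries and preserves the guarantee.

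\subsection{Why the filter works}

We split the null patterns according to their unobserved expected discordance
\[
\rho_S=\E d_S=\sum_k2\min(n_{1k},n_{0k})\,\theta_k(S)(1-\theta_k(S)).
\]

{\bf Light patterns:} There may be arbitrarily many patterns with small $\rho_S$, and a union bound over them is useless. Nevertheless, none of them is likely to have large discordance unless many supports are testable.

\begin{proposition}\label{prop:light}
For either count, with probability at least $1-\eps\alpha/4$, every null pattern satisfies
\[
d_S\log(4/3)<\rho_S/3+1.39\,L(\delta^*).
\]
\end{proposition}

{\bf Heavy patterns:} A pattern with large $\rho_S$ is almost always testable, so the full count pays for it. This gives part (a). The closed count pays only for the supports that happen to be distinct in the data. Part (b) therefore needs a union bound over a random collection. Write $|t-t'|$ for Hamming distance.

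\begin{proposition}\label{prop:union}
Let $H$ be a fixed nonempty family of patterns, and let $N_H=|\{G(S):S\in H\}|$. Let $q\ge1$ be an integer, and let $\phi:\{0,1\}^n\to(0,\infty)$ satisfy $\phi(t)\le(1+\frac1{2q})\phi(t')$ whenever $|t-t'|=1$. Then, for every $\nu$ with $\P(N_H\le\nu)>0$,
\[
\E\max_{S\in H}\phi(G(S))\ \le\ \nu\;\P(N_H\le\nu)^{-1/q}\,\max_{S\in H}\E\,\phi(G(S)).
\]
\end{proposition}

Counting distinct supports goes back to Vapnik and Chervonenkis~\cite{vc}. Their argument counts them on a doubled sample and loses a constant in the exponent, which would change $\delta^*$ by a power. In Proposition~\ref{prop:union} the loss is a factor close to one. Since $\phi$ need not have any algebraic form, we can apply it to a smoothed rejection region of the exact CMH test.

\section{Examples}\label{sec:examples}

{\bf Size of the failure.} The first three rows of Table~\ref{tab} evaluate Proposition~\ref{prop:small}. For the last two, take four cases and four controls, and search over single items indexed by the four-element subsets of $\{1,\dots,v\}$. Each case draws a uniform element and contains the items whose index includes it. Each control contains all items with probability $4/v$ and is otherwise empty. All items are null.

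Suppose that the four draws are distinct and the controls are empty. Then exactly one item occurs four times, with $p$-value $2/70$, and every other item has $\Psi_S\ge1/7$. That item is reported at $\alpha=0.05$. This event has probability $(v-1)(v-2)(v-3)v^{-3}(1-4/v)^4$.

\begin{table}[ht]
\centering
\caption{Lower bounds on the FWER of Tarone's procedure with the exact test at $\alpha=0.05$.}\label{tab}
\begin{tabular}{rrrl}
\hline
Cases & Controls & Items & FWER at least\\
\hline
1 & 19 & 3 & 0.056\\
1 & 19 & 20 & 0.377\\
1 & 19 & 200 & 0.909\\
4 & 4 & 4{,}845 ($v=20$) & 0.297\\
4 & 4 & 3{,}921{,}225 ($v=100$) & 0.799\\
\hline
\end{tabular}
\end{table}

{\bf Size of the filter.} For $\alpha=0.05$, $\eps=0.1$ and $\delta^*=10^{-10}$, Theorem~\ref{thm:main}(a) retains all discoveries with $d_S\ge271$. In one stratum of 5{,}000 cases and 5{,}000 controls, every pattern of frequency $3\%$ meets this condition. For comparison, testability under the exact test requires about 35 occurrences.

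\section{Conclusions}

Counting testable patterns does not by itself control the FWER. Up to a factor $1+\eps$, it does so for the patterns whose discordance exceeds a constant multiple of $\log(A/\delta^*)$, and the order of this cutoff cannot be lowered. Existing miners can be repaired by post-processing their output.

Our guarantees concern exact two-sided $p$-values. The $\chi^2$ approximation may be used to define testability, but we make no claim about it as a final test. For the full count, the best constant lies between $1.4$ and $8$. For the closed count, our constant settles the order but is too large for practical use, and finding a small one remains open.

\appendix
\section{Appendix: proofs}

We use two published facts. First, a hypergeometric variable with values $j,\dots,j+r$ is distributed as $j$ plus a sum of $r$ independent Bernoulli variables~\cite{vm}. Second, a sum of independent Bernoulli variables has a unimodal mass function whose modes lie within distance one of its mean~\cite{darroch}.

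\begin{lemma}\label{lem:basic}
Let $r_S=\sum_k\min(x_k,n_k-x_k,n_{1k},n_{0k})$. Every pairing has at most $r_S$ discordant pairs, so $d_S\le r_S$. For both tests, $\Psi_S\le2e^{-r_S/2}$. For null $S$ and $s\ge0$,
\begin{equation}\label{eq:laplace}
\E e^{-sr_S}\le\exp\bigl(-(1-e^{-s})\rho_S\bigr).
\end{equation}
\end{lemma}
\begin{proof}
A discordant pair uses one case, one control, one transaction containing $S$ and one not containing it. This proves the first claim. For a fixed pairing and null $S$, the number of discordant pairs is a sum of independent Bernoulli variables with mean $\rho_S$, which gives \eqref{eq:laplace}.

For the bound on $\Psi_S$, assume $r_S>0$. Under permutation, $U_S$ is a centred sum of $r_S$ independent Bernoulli variables. Let $\bar p$ be their average success probability. The upper endpoint maximises $|U_S|$ only if $\bar p\le1/2$, and then it has probability at most $\bar p^{\,r_S}\le2^{-r_S}$. The lower endpoint is symmetric, so $\Psi_S\le2^{1-r_S}$ for the exact test. For the $\chi^2$ test, the largest attainable $|U_S|$ is at least $r_S/2$, and the denominator of $T_S$ is at most $r_S/4$. Thus $\Psi_S\le\P(\chi_1^2\ge r_S)\le2e^{-r_S/2}$.
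\end{proof}

\subsection*{Proof of Theorem~\ref{thm:failure} and of the converse in Theorem~\ref{thm:main}}

Put $\psi(x)=2^{1-x}$ for the exact test and $\psi(x)=\P(\chi_1^2\ge x)$ for the $\chi^2$ test. Consider a pattern that occurs in $x\ge1$ cases and no controls. In balanced strata its table is extreme, and
\[
p_S=2\prod_k\binom{n_k/2}{x_k}\Big/\binom{n_k}{x_k}\le2^{1-x},\qquad
T_S=\frac{x^2}{\sum_kx_k(1-x_k/n_k)}\ge x.
\]
Its $p$-value under the chosen test therefore equals $\Psi_S$ and is at most $\psi(x)$. For fixed $x$, it tends to $\psi(x)$ uniformly as $n_{\min}\to\infty$.

Set $\kappa=\zeta/4$, $\mu=\log(1/\kappa)$ and $h=(\mu+2)/\kappa$. Choose an integer $s\ge3$ so large that
\[
2^h\psi(s-1)\le\alpha\qquad\text{and}\qquad\psi(s)\ge2^{1-s}.
\]
Fix $\delta\in(\psi(s),\psi(s-1))$. Let $\pi=\P(\mathrm{Poisson}(\kappa)\ge s)$, $m=\lceil\mu/\pi\rceil$ and $\theta=2\kappa/n$. Each case contains each item independently with probability $\theta$. Each control contains all items with probability $\theta$ and is otherwise empty. Every single item is null.

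Call an item \emph{frequent} if at least $s$ cases contain it. The number $Z$ of frequent items is binomial with $m$ trials, and its success probability tends to $\pi$ as $n\to\infty$. For large $n$ we have $\P(Z=0)\le2\kappa$ and, by Markov's inequality, $\P(Z>h)\le\kappa$. Some control is nonempty with probability at most $\kappa$. So with probability at least $1-\zeta$, all controls are empty and $1\le Z\le h$.

On this event, for large $n_{\min}$, patterns with fewer than $s$ occurrences are not testable at level $\delta$. Every other pattern consists of frequent items. Hence $N(\delta)\le2^h$, so $\delta$ is admissible and every frequent item is reported.

For the converse in Theorem~\ref{thm:main}, also require $s\ge1.4L(2^{-s})$. This is possible because $1.4\log2<1$. Since $\delta^*\ge\delta>2^{1-s}$, a frequent item has $p_S\le\delta^*$ and $d_S\ge s\ge1.4L(\delta^*)$. \qed

\subsection*{Proof of Proposition~\ref{prop:light}}

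We replace observations by random signs one at a time, as in proofs of the contraction principle~\cite{lt}. We then average over pairings, following Hoeffding's treatment of $U$-statistics~\cite{hoeffding}.

All maxima below are over null patterns, and we may assume that one exists. Fix a pairing with $J$ pairs, and let $Y_j(S)$ indicate that pair $j$ is discordant. The vectors $Y_1,\dots,Y_J$ are independent, and $\E Y_j(S)\le1/2$. With independent uniform signs $\sigma_j$, define
\[
e_j(S)=\frac{1+Y_j(S)/3}{1+\E Y_j(S)/3},\qquad
\xi_j(S)=1+\sigma_jY_j(S),\qquad
R_I=\E_\sigma\max_S\prod_{j\in I}\xi_j(S).
\]
We have $\E e_j(S)=1$ and $e_j(S)\ge c:=6/7$. By Jensen's inequality, $R_I$ increases with $I$, and $R_\emptyset=1$. Put $R=R_{\{1,\dots,J\}}$. We first show that
\begin{equation}\label{eq:ratio}
\E\Bigl[R^{-1}\max_S\prod_je_j(S)\Bigr]\le1.
\end{equation}

\emph{One pair.} Let $h(S)\ge0$ be any weights, and put $h^*=\max_Sh(S)$. Let $S^\circ$ maximise $g(S)=h(S)/(1+\E Y_j(S)/3)$. This choice does not involve the value of $Y_j$. With $B=\E_{\sigma_j}\max_Sh(S)\xi_j(S)\ge h^*$, we claim that
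\begin{equation}\label{eq:step}
\max_Sh(S)e_j(S)\le cB+h^*\bigl(e_j(S^\circ)-c\bigr).
\end{equation}
If $Y_j(S)\le Y_j(S^\circ)$, then $h(S)e_j(S)\le h(S^\circ)e_j(S^\circ)\le h^*e_j(S^\circ)$, which suffices. Otherwise $Y_j(S)=1$ and $Y_j(S^\circ)=0$, so $B\ge h(S)+h(S^\circ)/2$. The right side of \eqref{eq:step} is then at least
\[
c\,h(S)+\bigl(e_j(S^\circ)-\tfrac c2\bigr)h(S^\circ)
\ \ge\ c\,g(S)+\tfrac12g(S^\circ)\ \ge\ \tfrac43g(S)\ =\ h(S)e_j(S).
\]

\emph{All pairs.} For $I\subseteq\{1,\dots,j\}$, let
\[
h(S)=\prod_{i\in I}\xi_i(S)\prod_{i>j}e_i(S),\qquad
Q_j(I)=\E\bigl[h^*/R_{I\cup\{j+1,\dots,J\}}\bigr].
\]
Then $Q_J(I)=1$. For $I\subseteq\{1,\dots,j-1\}$, apply \eqref{eq:step} to this $h$ and divide by $R_{I\cup\{j,\dots,J\}}$. The last term is nonnegative, so we may lower its denominator to $R_{I\cup\{j+1,\dots,J\}}$. This denominator, $h^*$ and $S^\circ$ are jointly independent of $Y_j$. Taking expectations gives
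\[
Q_{j-1}(I)\le c\,Q_j(I\cup\{j\})+(1-c)\,Q_j(I).
\]
Backward induction yields $Q_0(\emptyset)\le1$, which is \eqref{eq:ratio}.

\emph{Bounding $R$.} Let $\delta$ be admissible. By Lemma~\ref{lem:basic}, an untestable pattern has $r_S<2\log(2/\delta)$, and hence $\prod_j\xi_j(S)\le2^{r_S}\le(2/\delta)^{1.39}$. The testable patterns give at most $N(\delta)$ different products, each with mean one over the signs. Thus $R\le\alpha/\delta+(2/\delta)^{1.39}$. Letting $\delta\uparrow\delta^*$ gives $R\le\bar R:=2(2/\delta^*)^{1.39}$, a bound that does not depend on the pairing.

Now $\prod_je_j(S)\ge(4/3)^{\sum_jY_j(S)}e^{-\rho_S/3}$. Averaging \eqref{eq:ratio} over all pairings and using convexity, we obtain
\[
\E\Bigl[\bar R^{-1}\max_S(4/3)^{d_S}e^{-\rho_S/3}\Bigr]\le1.
\]
Markov's inequality finishes the proof, since $4\bar R/(\eps\alpha)\le(A/\delta^*)^{1.39}$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}(a)}

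Let $H(\delta)$ be the nonrandom set of null patterns with $\rho_S>2.55L(\delta)$. Since $2.55(1-e^{-1/2})>1$, Lemma~\ref{lem:basic} gives, for $S\in H(\delta)$,
\begin{equation}\label{eq:testable}
\P(\Psi_S>\delta)\le\E\Psi_S/\delta\le2e^{-L(\delta)}/\delta=2/A.
\end{equation}
The function $\delta\mapsto\delta|H(\delta)|$ is nondecreasing and left-continuous. So there is a largest $\delta_0\in(0,1]$ with $\delta_0|H(\delta_0)|\le(1+\eps/2)\alpha$.

Fix $\delta\in(\delta_0,1]$. If $\delta^*>\delta$, then $\delta|\IT(\delta)|\le\alpha$, whereas $\delta|H(\delta)|>(1+\eps/2)\alpha$. In that event at least a fraction $\eps/3$ of $H(\delta)$ is untestable. By \eqref{eq:testable} and Markov's inequality, this has probability at most $6/(A\eps)=\eps\alpha/4$. Letting $\delta\downarrow\delta_0$ gives $\P(\delta^*>\delta_0)\le\eps\alpha/4$, which is trivial if $\delta_0=1$.

Suppose that $\delta^*\le\delta_0$ and that the event of Proposition~\ref{prop:light} holds. Every null pattern outside $H(\delta_0)$ then has
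\[
d_S<\frac{2.55/3+1.39}{\log(4/3)}\,L(\delta^*)<8L(\delta^*)
\]
and is not reported. The probability that some $S\in H(\delta_0)$ has $p_S\le\delta_0$ is at most $(1+\eps/2)\alpha$, by the ordinary union bound. The three error probabilities add up to at most $(1+\eps)\alpha$. \qed

\subsection*{Proof of Proposition~\ref{prop:union}}

Let $X=(X_1,\dots,X_n)$ be the transactions, and let $P_i$ be the law of $X_i$. A \emph{partial sample} $X_I$ retains only the coordinates in $I$. Write $X^{(s)}$ for the partial sample that retains each coordinate independently with probability $s$.

Fix an order on $H$. Call $S$ \emph{new} in $X_I$ if its support, restricted to $I$, differs from that of every earlier pattern. The number $N_H(X_I)$ of distinct restricted supports equals the number of new patterns. A new pattern stays new when the partial sample is extended.

We use the following standard coupling twice. Suppose that two partial samples are generated coordinate by coordinate. Suppose also that, whatever the past, each transaction value is at least as likely to appear at the next coordinate of the second sample as of the first. Then they can be generated jointly, one coordinate at a time, so that the second extends the first.

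Put $u=1/(2q)$ and $s=u/(1+u)$.

\emph{Step 1: covering by new patterns.} Fix $X$ and $S^*\in H$, and let $I$ retain each coordinate with probability $s$. Let $D_S$ be the set of coordinates where $G(S)$ and $G(S^*)$ differ. The pattern $S$ is the earliest one agreeing with $S^*$ on $I$ exactly when $I\cap D_S=\emptyset$ and $S$ is new in $X_{I\setminus D_S}$. These two events are independent. Summing over $S$ gives
\[
1\le\sum_S(1+u)^{-|D_S|}\,\P_I(S\text{ is new in }X_I).
\]
Since $(1+u)^{-|D_S|}\phi(G(S^*))\le\phi(G(S))$, it follows that
\begin{equation}\label{eq:cover}
\max_S\phi(G(S))\le\sum_S\phi(G(S))\,\P_I(S\text{ is new in }X_I).
\end{equation}

\emph{Step 2: removing $\phi$.} Fix $S$, and reweight the law of $X$ in proportion to $\phi(G(S))$. Changing one transaction changes this weight by a factor of at most $1+u$. So the reweighted law of $X_i$, given the earlier coordinates, has density at most $1+u$ with respect to $P_i$. The value $x$ therefore appears at coordinate $i$ of $X_I$ with conditional probability at most $s(1+u)P_i(x)=uP_i(x)$. By the coupling,
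\[
\E\bigl[\phi(G(S))\,\P_I(S\text{ is new in }X_I)\bigr]\le\E\phi(G(S))\cdot\P(S\text{ is new in }X^{(u)}).
\]
Together with \eqref{eq:cover}, this gives
\[
\E\max_S\phi(G(S))\le\E N_H(X^{(u)})\cdot\max_S\E\phi(G(S)).
\]

\emph{Step 3: from the mean to a quantile.} Let $Y=X^{(2u)}$, and reweight its law in proportion to $1/N_H(Y)$. Changing, adding or deleting one coordinate changes $N_H$ by a factor of at most two. So all conditional densities of the reweighted law are at least $1/2$. The value $x$ thus appears at coordinate $i$ with conditional probability at least $uP_i(x)$. By the coupling, $\E N_H(X^{(u)})$ is at most the reweighted mean of $N_H(Y)$. That is,
\[
\E N_H(X^{(u)})\le\frac1{\E[1/N_H(Y)]}\le\frac{\nu}{\P(N_H(Y)\le\nu)}.
\]

\emph{Step 4: returning to the full sample.} We use the splitting argument of Bollob\'as and Thomason~\cite{bt}. For a fixed partition $I_1,\dots,I_q$ of the coordinates, monotonicity, independence and the AM--GM inequality give
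\[
\P(N_H(X)\le\nu)^{1/q}\le\prod_{j=1}^q\P(N_H(X_{I_j})\le\nu)^{1/q}\le\frac1q\sum_{j=1}^q\P(N_H(X_{I_j})\le\nu).
\]
Assign the coordinates to parts independently and uniformly. Since $2u=1/q$, the right side averages to $\P(N_H(Y)\le\nu)$. Steps 2--4 together prove the proposition. \qed

\subsection*{Proof of Theorem~\ref{thm:main}(b)}

The quantities $U_S$, $p_S$ and $r_S$ depend only on the support, so we write $U(t)$, $p(t)$ and $r(t)$ for $t\in\{0,1\}^n$. We first show that smoothing the rejection region costs little for heavy patterns.

\begin{lemma}\label{lem:smooth}
Let $0<2\lambda<\eta\le1$, and suppose that $p(t')\le\delta$ for some $t'$. Define
$\phi(t)=\max\{e^{-\eta|t-t'|}:p(t')\le\delta\}$.
Every null pattern satisfies
\[
\E\phi(G(S))\le\frac{e^\lambda}{1-2\lambda/\eta}\Bigl(\delta+\frac6\lambda e^{-\lambda^2\rho_S/32}\Bigr).
\]
\end{lemma}
\begin{proof}
Condition on the margins of $t=G(S)$. Then $U=U(t)$ has its permutation distribution. It is distributed as $Z-\E Z$, where $Z$ is a sum of independent Bernoulli variables with variance
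\[
V=\sum_k\gamma_k(1-\gamma_k)\frac{x_k(n_k-x_k)}{n_k-1}.
\]
Let $z_0=\min\{z\ge0:\P(|U|>z)\le\delta\}$.

\emph{Distance to the rejection region.} Under every labelling, the statistics of $t$ and $t'$ differ by at most $|t-t'|$. Hence $p(t')\le\delta$ implies $z_0\le|U(t)|+2|t-t'|$. If $W$ is an independent exponential variable of rate $\eta/2$, then
\begin{equation}\label{eq:soft}
\phi(t)\le\min\bigl(1,e^{-\eta(z_0-|U|)/2}\bigr)=\P_W(|U|>z_0-W).
\end{equation}

\emph{Shifting the tail.} For $s\ge0$, reweighting $Z$ by $e^{sZ}$ gives another Bernoulli sum. Call its mean $\mu_s$ and its variance $V_s$. Comparing the summands gives $V_s\ge e^{-s}V$. By the location of the mode at $s=\lambda$,
\[
\P(Z=j)\le e^\lambda\,\P(Z=j+1)\qquad\text{for all integers }j\le\mu_\lambda-2.
\]
Chernoff's bound and $e^{-\lambda}\ge1/2$ give
\[
\P(Z>\mu_\lambda-2)\le\exp\Bigl(2\lambda-\int_0^\lambda sV_s\,ds\Bigr)\le\tau:=3e^{-\lambda^2V/4}.
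\]
Therefore $\P(U>z-1)\le e^\lambda\P(U>z)+\tau$ for every $z$. So $\P(U>z)+\tau/\lambda$ grows by a factor of at most $e^\lambda$ when $z$ decreases by one. The same holds for $-U$. For $w\ge0$ we conclude that
\[
\P(|U|>z_0-w)\le e^{\lambda(w+1)}(\delta+2\tau/\lambda).
\]
We insert this in \eqref{eq:soft} and use $\E e^{\lambda W}=(1-2\lambda/\eta)^{-1}$. It remains to average $\tau$ over the margins.

\emph{The variance.} In each stratum, form $\lfloor n_k/2\rfloor$ disjoint pairs without regard to labels. Give each pair the weight $n_k\gamma_k(1-\gamma_k)/(2\lfloor n_k/2\rfloor)\le1$. The total weight of the discordant pairs, averaged over all choices of pairs, is $V$. For each fixed choice, it is a sum of independent $[0,1]$-valued terms with mean
\[
\sum_kn_k\gamma_k(1-\gamma_k)\,\theta_k(S)(1-\theta_k(S))\ge\rho_S/4.
\]
Jensen's inequality and the bound $e^{-y}\le1-y/2$ on $[0,1]$ now give $\E e^{-\lambda^2V/4}\le e^{-\lambda^2\rho_S/32}$.
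\end{proof}

\emph{Parameters.} Set
\[
q=\Bigl\lceil\frac{8\log A}{\eps}\Bigr\rceil,\qquad
\eta=\log\Bigl(1+\frac1{2q}\Bigr),\qquad
\lambda=\frac{\eps\eta}{32}.
\]
Then $A^{1/q}\le e^{\eps/8}$. From $q\le9\log A/\eps$ and $\eta\ge1/(3q)$ we get
\[
\lambda\ge\frac{\eps^2}{864\log A}\ge\frac1{6A^2},
\]
where the last step uses $\eps^2\ge24/A$ and $\log A\le A/7$. We prove the theorem for every $C\ge256/\lambda^2$. Since $256\cdot864^2<2\cdot10^8$, this gives the stated $c_0$.

The threshold $\delta^*$ takes finitely many values. Let $\delta_0$ be the largest of them with $\P(\delta^*\ge\delta_0)\ge2/A$. Then $\P(\delta^*>\delta_0)<2/A\le\eps\alpha/4$. Put $\nu=\alpha/\delta_0$. If $\delta^*\ge\delta_0$, every level below $\delta_0$ is admissible. Letting the level increase to $\delta_0$ shows that $N(\delta_0/2)\le\nu$. Thus
\begin{equation}\label{eq:quantile}
\P\bigl(N(\delta_0/2)\le\nu\bigr)\ge2/A.
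\end{equation}
Let $H$ be the nonrandom set of null patterns with $\rho_S\ge128L(\delta_0)/\lambda^2$.

\emph{Heavy patterns have few supports.} We claim that
\begin{equation}\label{eq:few}
\P(N_H\le\nu)\ge1/A.
\end{equation}
This does not follow at once from \eqref{eq:quantile}, because $N_H$ also counts untestable supports. We build $H$ one pattern at a time, starting from the empty family, which satisfies \eqref{eq:few}.

Let $H'\subseteq H$ be obtained by adding one pattern to a family satisfying \eqref{eq:few}. Then $\P(N_{H'}\le\nu+1)\ge1/A$. Changing one coordinate changes $r(t)$ by at most one, so Proposition~\ref{prop:union} applies to $e^{-\eta r(t)}$. By \eqref{eq:laplace}, every $S\in H$ has $\E e^{-\eta r_S}\le e^{-\eta\rho_S/2}\le(\delta_0/A)^4$. On the other hand, a pattern that is untestable at level $\delta_0/2$ has $e^{-\eta r_S}\ge e^{-r_S/2}>\delta_0/4$. Since $\nu+1\le2/\delta_0$, Markov's inequality gives
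\[
\P\bigl(H'\not\subseteq\IT(\delta_0/2)\bigr)\le\frac4{\delta_0}\,e^{\eps/8}(\nu+1)\Bigl(\frac{\delta_0}A\Bigr)^4\le\frac{16}{A^4}\le\frac1A.
\]
Outside this event, $N_{H'}\le N(\delta_0/2)$. By \eqref{eq:quantile}, $\P(N_{H'}\le\nu)\ge2/A-1/A$. This completes the induction.

\emph{Errors among heavy patterns.} We may assume that $H$ is nonempty and that some support has $p$-value at most $\delta_0$, since otherwise the probability below is zero. Take $\phi$ from Lemma~\ref{lem:smooth} with $\delta=\delta_0$. It equals one on the rejection region, and it changes by a factor of at most $e^\eta=1+1/(2q)$ per coordinate. For $S\in H$,
\[
\E\phi(G(S))\le\frac{e^\lambda}{1-\eps/16}\Bigl(\delta_0+36A^2\frac{\delta_0^4}{A^4}\Bigr)\le e^{\eps/8}\Bigl(1+\frac\eps{16}\Bigr)\delta_0\le e^{\eps/4}\delta_0.
\]
Proposition~\ref{prop:union} and \eqref{eq:few} give
\[
\P(p_S\le\delta_0\text{ for some }S\in H)\le\nu\,e^{\eps/8}e^{\eps/4}\delta_0=e^{3\eps/8}\alpha\le(1+\eps/2)\alpha.
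\]

\emph{Errors among light patterns.} Suppose that $\delta^*\le\delta_0$ and that the event of Proposition~\ref{prop:light} holds. Every null pattern outside $H$ then has
\[
d_S<\frac{128/(3\lambda^2)+1.39}{\log(4/3)}\,L(\delta^*)<\frac{256}{\lambda^2}\,L(\delta^*)
\]
and is not reported. The FWER is therefore at most $\eps\alpha/4+\eps\alpha/4+(1+\eps/2)\alpha=(1+\eps)\alpha$. \qed

\end{document}
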